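# A SHORT PROOF OF THE M.I.P. OF NEWTON'S METHOD FOR STABLE GALERKIN DISCRETIZATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Adam's mesh independence principle (M.I.P.) for Newton's method, for Galerkin discretizations that are stable at the solution. One induction compares the discrete and the exact iterates. The discrete solution is then obtained as a limit, without Kantorovich's theorem or consistency estimates. Adam uses stability but does not list it as a hypothesis, and we show that his statement is false without it. With his stability bound, our proof covers the whole of Rheinboldt's ball of starting points, whose radius is four times his.

Key words: Newton's method, Galerkin method, mesh independence, stability.

AMS (MOS): 65J15, 65N30.

## 1. Introduction

Consider, in a real Hilbert space $H$, the equation

$$F(u)=0, \tag{1.1}$$

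where $F:D\to H$ is Fréchet differentiable on an open set $D$ and, for some $\gamma>0$,

$$\|F'(u)-F'(v)\|\le\gamma\|u-v\|,\qquad u,v\in D. \tag{1.2}$$

Let $u^*$ be a solution at which $F'$ has a bounded inverse. Put

$$\beta^*=\|F'(u^*)^{-1}\|,\qquad r^*=\frac{2}{3\beta^*\gamma},$$

and suppose that the open ball $B^*=B(u^*,r^*)$ lies in $D$. For $0<h<h_0$, let $P_h$ be the orthogonal projection onto a finite dimensional subspace $S_h$. Suppose that, for some $\alpha>0$ and some subspace $W\subset H$ with its own norm,

$$\|u-P_hu\|\le C_0\|u\|_W\,h^\alpha,\qquad u\in W. \tag{1.3}$$

As in [1], we call these the standard hypotheses (S.H.). The Galerkin approximation of $F$ is $F_h=P_hF$ on $D\cap S_h$, with derivative $F_h'(\xi)=P_hF'(\xi)|_{S_h}$. The M.I.P. compares the two Newton sequences

$$F(u^j)+F'(u^j)(u^{j+1}-u^j)=0, \tag{1.4}$$

$$P_h\big[F(\xi_h^j)+F'(\xi_h^j)(\xi_h^{j+1}-\xi_h^j)\big]=0,\qquad \xi_h^j\in S_h,\quad \xi_h^0=P_hu^0. \tag{1.5}$$

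Adam [1, Theorems 1 and 3] assumes that $\|u^0-u^*\|<r^*/4$ and that $(u^j)$ is bounded in $W$. He asserts that the iterates, residuals and errors agree, after projection, up to $O(h^\alpha)$. He also asserts that the numbers of steps needed to reach a tolerance $\varepsilon$ differ by at most one. Two points of this statement need care.

First, his argument rests on the stability bound

$$\|v\|\le\beta\,\|P_hF'(u^*)v\|,\qquad v\in S_h,\quad h<h_0, \tag{S}$$

with $\beta=1.01\beta^*$ and $h_0$ small. He derives it from the claim that $\|P_hF'(u^*)P_h-F'(u^*)\|\to0$. In infinite dimension this norm is at least $1/\beta^*$, as a unit vector orthogonal to $S_h$ shows. In fact **the theorem as printed is false** (Example 2), so we assume (S). We obtain Adam's full range of starting points whenever $\beta\le6\beta^*$, and the number 6 cannot be increased. For his boundary value problem we prove (S) (Example 1).

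Second, in the assertion about the numbers of steps, the mesh threshold depends on $\varepsilon$. This is the sense of the principle of Allgower, Böhmer, Potra and Rheinboldt [2], to which Adam refers. The dependence cannot be removed (Example 3).

The proof in [1] establishes consistency estimates for $F$ and $F'$ and finds a discrete solution by Kantorovich's theorem. It then places $P_hu^0$ in a ball of convergence about that solution, and leaves the comparison of the sequences to [2]. Later treatments include the affine invariant theory of Deuflhard and Potra [4] and the residual estimates of Dontchev, Hager and Veliov [5]. The closest to ours is the simplified theory of Weiser, Schiela and Deuflhard [8], which starts from an assumed error bound for Newton corrections at discrete points.

Our ingredients are classical. Recursions of the form (2.7) below occur in [2] and [8], Lemma 1 is the Céa–Babuška argument [3], and the estimate of successive steps is that of Mysovskikh (see [4]). The simplification comes from three choices:

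- We project only the exact iterates. No consistency estimate, and no error bound at discrete points, has to be verified.
- We solve the recursion by a discrete Gronwall product, using only that the exact sequence has finite length. No nonlinear majorant is needed.
- We compare the sequences before looking for a discrete solution. No existence or convergence theorem for the discrete problem is needed.

Write $R(x,y)=F(y)-F(x)-F'(x)(y-x)$. Integrating (1.2) along a segment gives

$$\|R(x,y)\|\le\tfrac{\gamma}{2}\|x-y\|^2,\qquad x,y\in B^*. \tag{1.6}$$

**REMARK 1** (Rheinboldt [6]). *Let $\|u^0-u^*\|\le qr^*$ with $0<q<1$. Then (1.4) is well defined, and $e_j=\|u^j-u^*\|$ and $s_j=\|u^{j+1}-u^j\|$ satisfy*

$$e_{j+1}\le qe_j,\qquad \sum_{j\ge0}s_j\le L:=\frac{2r^*}{1-q}. \tag{1.7}$$

*Proof.* The Neumann series gives $\|F'(u)^{-1}\|\le3\beta^*$ on $B^*$. Since $F'(u^j)(u^{j+1}-u^*)=R(u^j,u^*)$, we get inductively $e_{j+1}\le e_j^2/r^*\le qe_j$. Finally, $s_j\le2e_j$. ∎

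## 2. M.I.P. for the approximations on subspaces

Assume (S.H.) and (S), and fix

$$0<q<\min\Big\{1,\ \frac{3\beta^*}{2\beta}\Big\}. \tag{2.1}$$

This allows every $q<1/4$ if $\beta\le6\beta^*$, and every $q<1$ if $\beta\le\frac32\beta^*$. By (2.1) we can choose $r$ with $qr^*<r<\min\{r^*,1/(\beta\gamma)\}$. Let $B$ be the closed ball of radius $r$ about $u^*$, and put

$$\sigma=\frac{1+\beta+\beta\|F'(u^*)\|}{1-\beta\gamma r}.$$

**LEMMA 1.** *If $A$ is a linear operator with $\|A-F'(u^*)\|\le\gamma r$, then*

$$\|v\|\le\sigma\big(\|P_hAv\|+\|v-P_hv\|\big),\qquad v\in H.$$

*In particular, $\|F_h'(\xi)^{-1}\|\le\sigma$ for $\xi\in B\cap S_h$.*

*Proof.* Let $w=v-P_hv$. Applying (S) to $v-w$, we find

$$\|v\|\le\beta\|P_hF'(u^*)(v-w)\|+\|w\|\le\beta\|P_hAv\|+\beta\gamma r\|v\|+\big(1+\beta\|F'(u^*)\|\big)\|w\|,$$

which gives the inequality. For the last assertion, take $A=F'(\xi)$ and $v\in S_h$, and recall that $\dim S_h<\infty$. ∎

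**THEOREM 1** (M.I.P. on subspaces). *Assume (S.H.), (S) and (2.1). Let $\|u^0-u^*\|\le qr^*$, and suppose that $u^j\in W$ and $\|u^j\|_W\le C_1$ for all $j\ge0$. There are $C,\tilde h>0$, depending on $u^0$ only through $q$ and $C_1$, such that the following holds for $h<\tilde h$.*

*The sequence (1.5) is well defined and converges quadratically to a point $\xi_h^*$, which is the only zero of $F_h$ in $B\cap S_h$. For all $j\ge0$,*

$$\|\xi_h^j-P_hu^j\|\le Ch^\alpha, \tag{2.2}$$

$$\|F_h(\xi_h^j)-P_hF(u^j)\|\le Ch^\alpha, \tag{2.3}$$

$$\|(\xi_h^j-\xi_h^*)-P_h(u^j-u^*)\|\le Ch^\alpha. \tag{2.4}$$

*Moreover, for every $\varepsilon>0$, as soon as $Ch^\alpha\le(1-q)\varepsilon$,*

$$\Big|\min\{j:\|u^j-u^*\|<\varepsilon\}-\min\{j:\|\xi_h^j-\xi_h^*\|<\varepsilon\}\Big|\le1. \tag{2.5}$$

*Proof.* We drop the index $h$ from $\xi$. Put

$$\delta=C_0C_1h^\alpha,\qquad c_j=2\sigma\prod_{i<j}(1+\sigma\gamma s_i),\qquad K=2\sigma\exp(\sigma\gamma L).$$

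Then $\|u^j-P_hu^j\|\le\delta$ and $2\le 2\sigma\le c_j\le K$. Choose $\tilde h\le h_0$ so that, for $h<\tilde h$,

$$K\delta\le\min\{r-qr^*,\ 1/(3\sigma\gamma)\}.$$

*(a) The sequences stay close.* We show by induction that $\xi^j$ is defined and that

$$d_j:=\|\xi^j-u^j\|\le c_j\delta\le K\delta. \tag{2.6}$$

For $j=0$ we have $d_0\le\delta$. If (2.6) holds for $j$, then $\xi^j\in B$, so $\xi^{j+1}$ is defined by Lemma 1. From (1.4) and (1.5),

$$P_hF'(\xi^j)(\xi^{j+1}-u^{j+1})=P_h\Big[R(\xi^j,u^j)+\big(F'(u^j)-F'(\xi^j)\big)(u^{j+1}-u^j)\Big].$$

Apply Lemma 1 to $v=\xi^{j+1}-u^{j+1}$, for which $\|v-P_hv\|\le\delta$. This gives

$$d_{j+1}\le\sigma\gamma\big(\tfrac12d_j+s_j\big)d_j+\sigma\delta. \tag{2.7}$$

Since $\sigma\gamma d_j\le1$ and $\sigma\le c_j/2$, the right side is at most $(\frac12+\sigma\gamma s_j+\frac12)c_j\delta=c_{j+1}\delta$.

*(b) The discrete sequence converges.* Let $t_j=\|\xi^{j+1}-\xi^j\|$. By (1.5), $F_h(\xi^{j+1})=P_hR(\xi^j,\xi^{j+1})$, so

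$$t_{j+1}\le\sigma\|F_h(\xi^{j+1})\|\le\tfrac12\sigma\gamma\,t_j^2. \tag{2.8}$$

By (2.6), $\sigma\gamma t_j\le\sigma\gamma s_j+\frac23$, which is at most 1 for large $j$. From then on $t_{j+1}\le t_j/2$. Hence $\xi^j$ converges to some $\xi^*\in B\cap S_h$. Passing to the limit in (2.8) and (2.6), we obtain

$$F_h(\xi^*)=0,\qquad\|\xi^*-u^*\|\le K\delta. \tag{2.9}$$

The identity $F_h'(\xi^j)(\xi^{j+1}-\xi^*)=P_hR(\xi^j,\xi^*)$ gives $\|\xi^{j+1}-\xi^*\|\le\frac12\sigma\gamma\|\xi^j-\xi^*\|^2$. If $\eta\in B\cap S_h$ is also a zero, then $P_hA(\eta-\xi^*)=0$, where $A$ is the mean of $F'$ over the segment $[\xi^*,\eta]$. Lemma 1 gives $\eta=\xi^*$.

*(c) The estimates.* Let $M=\|F'(u^*)\|+\gamma r$, which bounds $F'$ on $B$, and take $C=\max\{2,M\}KC_0C_1$. By (2.6) and (2.9), each of the vectors

$$\xi^j-u^j,\qquad F(\xi^j)-F(u^j),\qquad(\xi^j-\xi^*)-(u^j-u^*)$$

has norm at most $Ch^\alpha$. Applying $P_h$ gives (2.2)–(2.4).

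Now let $Ch^\alpha\le(1-q)\varepsilon$. The bound on the third vector shows that $\|\xi^j-\xi^*\|$ and $e_j$ differ by at most $(1-q)\varepsilon$. If $n$ and $m$ are the first and second minima in (2.5), then by (1.7)

$$\|\xi^{n+1}-\xi^*\|\le qe_n+(1-q)\varepsilon<\varepsilon,\qquad e_{m+1}\le qe_m<q(2-q)\varepsilon<\varepsilon.$$

Thus $m\le n+1$ and $n\le m+1$. ∎

**REMARK 2.** The space $W$ served only to bound $\sup_j\|u^j-P_hu^j\|$. If $P_h\to I$ strongly, this supremum tends to zero, because $\{u^j\}$ is relatively compact. In that case, still under (S) and (2.1), assertion (2.5) holds for each $\varepsilon$ and all sufficiently small $h$ without any regularity of the iterates.

## 3. M.I.P. for the matrix equations

Let $\phi_1,\dots,\phi_N$ be a basis of $S_h$, and define $J:\mathbb R^N\to H$ by $Jx=\sum x_i\phi_i$. Then $J^*w=(\langle w,\phi_i\rangle)_i$, and $G=J^*J$ is the Gram matrix. Since $P_h=JG^{-1}J^*$, the coordinate vector of $P_hu$ is $\pi u=G^{-1}J^*u$. The Galerkin system is

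$$\tilde F(x):=J^*F(Jx)=0,$$

with Jacobian $J^*F'(Jx)J$. For a positive definite matrix $Q$, write $\|x\|_Q^2=x^TQx$.

**THEOREM 2** (M.I.P. in the Gram norm). *Under the hypotheses of Theorem 1, and for $h<\tilde h$, the Newton sequence $(x^j)$ for $\tilde F$ with $x^0=\pi u^0$ is well defined and converges to a zero $x^*$. Each of*

$$\|x^j-\pi u^j\|_G,\qquad\|\tilde F(x^j)-J^*F(u^j)\|_{G^{-1}},\qquad\|(x^j-x^*)-\pi(u^j-u^*)\|_G$$

*is at most $Ch^\alpha$. If $Ch^\alpha\le(1-q)\varepsilon$, then (2.5) holds with $\|x^j-x^*\|_G$ in place of $\|\xi_h^j-\xi_h^*\|$.*

*Proof.* We have $\|x\|_G=\|Jx\|$ and $\|J^*w\|_{G^{-1}}=\|P_hw\|$. In particular, $J^*w=0$ if and only if $P_hw=0$. So the Newton equations for $\tilde F$ are exactly (1.5) with $\xi_h^j=Jx^j$, and the assertions are those of Theorem 1. ∎

## 4. Examples on $H_0^1$ and $\ell^2$

**EXAMPLE 1** (stability for the problem of [1, §4]). Consider

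$$u''=f(x,u,u'),\qquad u(0)=u(1)=0,$$

with $f=f(x,u,p)$ of class $C^1$. Take $H=H_0^1(0,1)$ with inner product $\int u'w'$, and $W=H^2\cap H_0^1$. Piecewise linear elements satisfy (1.3) with $\alpha=1$. Define

$$\langle F(u),w\rangle=\int_0^1\big(u'w'+f(x,u,u')w\big)\,dx,$$

and assume, as in [1], that $F$ satisfies (S.H.) with $u^*\in W$.

Then (S) follows by the usual compact perturbation argument (compare [7]). We have $F'(u^*)=I+T$, where $z=Tv\in H_0^1$ solves $-z''=f_uv+f_pv'$. The coefficients are evaluated along $u^*\in C^1[0,1]$, so they are bounded. Thus $T:H\to W$ is bounded, and $\|(I-P_h)T\|=O(h)$. For $v\in S_h$,

$$\|P_hF'(u^*)v\|=\|F'(u^*)v-(I-P_h)Tv\|\ge\big(1/\beta^*-O(h)\big)\|v\|.$$

So (S) holds with $\beta=\frac32\beta^*$ for small $h_0$. Theorems 1 and 2 therefore apply to every $u^0\in B^*$ whose Newton sequence is bounded in $W$.

In the next two examples $H=\ell^2$, with unit vectors $\psi_0,\psi_1,\dots$, and

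$$S_h=\operatorname{span}\{\psi_0,\dots,\psi_{2n-1}\},\quad n=\lceil1/h\rceil,\qquad\|u\|_W^2=\sum_k(k+1)^2u_k^2.$$

The subspaces are nested, $W$ is dense, and (1.3) holds with $C_0=\alpha=1$. We take $u^*=(2^{-k})_{k\ge0}\in W$ and $D=B(u^*,1)$, and write $v=u-u^*$.

**EXAMPLE 2** (stability cannot be omitted). Let $0\le a<2/3$ and $b=\sqrt{1-a^2}$. Define $F(u)_0=v_0$ and, for $k\ge1$,

$$F(u)_{2k-1}=(a-v_0)v_{2k-1}+bv_{2k},\qquad F(u)_{2k}=bv_{2k-1}-av_{2k}.$$

The only zero is $u^*$, and $F'(u^*)$ is orthogonal, so $\beta^*=1$. If $E$ is the projection onto the odd coordinates, then

$$\big(F'(u+z)-F'(u)\big)w=-z_0Ew-w_0Ez.$$

By the Cauchy–Schwarz inequality this has norm at most $\|z\|\|w\|$. So (S.H.) hold with $\gamma=1$ and $r^*=2/3$.

Start from $u^0=u^*+a\psi_0$. Since $F(u^0)=a\psi_0$ and $F'(u^0)\psi_0=\psi_0$, we have $u^j=u^*$ for $j\ge1$. The exact sequence is thus bounded in $W$. At $\xi_h^0=P_hu^0$, however, $v_0=a$, $v_{2n-1}=0$ and $v_{2n}=-4^{-n}$. Hence

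$$\big[F(\xi_h^0)+F'(\xi_h^0)w\big]_{2n-1}=-b\,4^{-n}\ne0\qquad\text{for all }w\in S_h.$$

The first discrete Newton equation has no solution, for any $h$.

For $a<1/6=r^*/4$, all the printed hypotheses of [1, Theorem 1] hold, and its conclusion fails. For $a=0$, even $F_h(\xi)=0$ has no solution, as its components $0$ and $2n-1$ show.

For $a>0$, the operator $P_hF'(u^*)|_{S_h}$ is orthogonal on the span of $\psi_0,\dots,\psi_{2n-2}$ and multiplies $\psi_{2n-1}$ by $a$. So (S) holds with $\beta=1/a$, while

$$\|u^0-u^*\|=a=\frac{3\beta^*}{2\beta}\,r^*.$$

The bound $3\beta^*/(2\beta)$ in (2.1) is therefore sharp. In particular, for every $\beta>6\beta^*$ the principle can fail at some $q<1/4$.

**EXAMPLE 3** (the mesh threshold depends on the tolerance). Let $F(u)=v+\|v\|^2\psi_0$ and $u^0=u^*$. Theorem 1 applies with $\gamma=2$ and $\beta=\beta^*=1$, and the first minimum in (2.5) is always 0.

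Fix $h<\tilde h$ and put $\rho=\|u^*-P_hu^*\|>0$. Then $\xi_h^j=P_hu^*+\tau_j\psi_0$, where $(\tau_j)$ is the Newton sequence for $\tau^2+\tau+\rho^2=0$ with $\tau_0=0$. Its limit $\tau^*$ is not zero, and

$$\tau_{j+1}-\tau^*=\frac{(\tau_j-\tau^*)^2}{1+2\tau_j}.$$

Thus $\xi_h^j\ne\xi_h^*$ for all $j$, and the second minimum in (2.5) tends to infinity as $\varepsilon\to0$.
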